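\documentclass{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\bw}{\bar w}
\newcommand{\bh}{\bar h}
\newcommand{\tz}{\tilde\zeta}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\tr}{tr}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{On the fourth and sixth moments of a random determinant\\ with dependent entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a closed formula for the fourth moment of the determinant of a random matrix with independent rows and finite fourth moments, assuming only that its law is invariant under simultaneous permutations of rows and columns. The entries of a row, including the diagonal one, may be dependent. For rectangular matrices with i.i.d.\ exchangeable rows and finite fourth (sixth) moments, we also find the second (third) moment of the Gram determinant.
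\end{abstract}

\tableofcontents

\section{Introduction}
Let $A=(X_{ij})$ be a real random matrix and let $|\cdot|$ stand for the determinant. For even $k$, we study
\[
f_k(n)=\E|A|^k\quad(A\text{ of size }n\times n),\qquad
f_k(n,p)=\E|AA^T|^{k/2}\quad(A\text{ of size }p\times n,\ p\le n).
\]
In particular, $f_k(n,n)=f_k(n)$. For i.i.d.\ entries with mean $m_1$ and central moments $\mu_j$, the following closed formulae are available.
\begin{enumerate}
\item The case $k=2$ goes back to Fortet \cite{Fortet}. Gaussian entries can be handled for every even $k$, see \cite{NRR} and \cite[Theorem 10.3.7]{Muirhead}.
\item For $m_1=0$, Nyquist, Rice and Riordan \cite{NRR} found $f_4(n)$ and Dembo \cite{Dembo} found $f_4(n,p)$. Beck \cite{Beck} removed the restriction on $m_1$ from both results. In the form given in \cite{BLP25}, with $s=\mu_2^2t$, his main theorem reads
\begin{equation}\label{Beck4}
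\sum_{n\ge0}\frac{f_4(n)t^n}{n!^2}=\frac{e^{t(\mu_4-3\mu_2^2)}}{(1-s)^3}\left((1+m_1\mu_3t)^4+6m_1^2\mu_2t\frac{(1+m_1\mu_3t)^2}{1-s}+m_1^4t\frac{1+7s+4s^2}{(1-s)^2}\right).
\end{equation}
\item Beck, Lv and Potechin found $f_6(n)$ for $m_1=0$ in \cite{BLP23}, and Beck treated $\mu_3=0$ in \cite{Thesis}. The three authors recently obtained $f_6(n)$ for all distributions \cite{BLP26}, by a computer enumeration of marked permutation tables.
\end{enumerate}
The problem of finding $f_6(n,p)$ is raised at the end of \cite{Beck}. For centered entries we refer to \cite{Thesis}. We know of no earlier closed formula for a general distribution.

All these results need independent entries with one common law. They do not apply to $A+zI$, to the adjacency or Laplacian matrix of a random digraph, or to $0$--$1$ matrices with a prescribed number of ones in each row. We work with two larger classes.
\begin{itemize}
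\item A square matrix $A$ is \textbf{invariant} if its rows are independent and $PAP^T$ has the law of $A$ for every permutation matrix $P$.
\item A matrix has \textbf{i.i.d.\ exchangeable rows} if its rows are i.i.d.\ and the law of a row does not change when its coordinates are permuted.
\end{itemize}
The following numbers take over the role of the moments of a single entry. Write $[k]=\{1,\dots,k\}$ and let $\Pi(T)$ be the set of partitions of a set $T$. The \emph{type} of a partition is the list of its block sizes.

\begin{definition}[Row coefficients]
Let $c_\lambda$ be numbers indexed by the integer partitions $\lambda$ with $|\lambda|\le k$. We write $c_0$ when $\lambda$ is empty, and $c_\pi=c_\lambda$ when $\pi$ has type $\lambda$. They are \emph{row coefficients of order $k$} of $A$ if, for all $i,j_1,\dots,j_k$,
\begin{equation}\label{rowc}
\E X_{ij_1}\cdots X_{ij_k}=\sum_{T\subseteq[k]}\ \sum_{\pi\in\Pi(T)}c_\pi\,\mathbf 1\{j_a=i\text{ for all }a\notin T\}\,\mathbf 1\{a\mapsto j_a\text{ is constant on each block of }\pi\}.
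\end{equation}
\end{definition}

Every invariant matrix with finite $k$-th moments has row coefficients. For i.i.d.\ exchangeable rows, only those with $|\lambda|=k$ are needed. Both facts, and a formula for $c_\lambda$, are in Lemma \ref{exist}. The coefficients may depend on $n$, and any solution of \eqref{rowc} may be used below.

\subsection*{Main results}
We extend \eqref{Beck4} to invariant matrices, which have twelve parameters in place of four. We also extend the result of \cite{BLP26} to exchangeable rows (eleven parameters in place of six) and at the same time to rectangular matrices. The latter answers the question about $f_6(n,p)$ from \cite{Beck}.

All series are formal. Given $k$, put
\[
C_\lambda=t\,c_\lambda\quad\text{if }|\lambda|=k,\qquad\qquad C_\lambda=x\,c_\lambda\quad\text{if }|\lambda|<k.
\]
For a power series $\phi$ in three auxiliary variables $N,\omega,\bar\omega$, put
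\[
\mathcal L_k[\phi]=\left((1+\partial_N)^2+\partial_\omega\partial_{\bar\omega}\right)^{k/2}\phi\,\Big|_{N=\omega=\bar\omega=0}.
\]
On a series in $N$ alone, $\mathcal L_4$ replaces $1,N,N^2,N^3,N^4$ by $1,4,12,24,24$ and higher powers by zero.

\begin{theorem}\label{T1}
Let $A$ be an invariant $n\times n$ matrix with finite fourth moments and row coefficients $c_\lambda$ of order $4$. Then $f_4(n)=n!\sum_{j=0}^n j!\,[t^jx^{n-j}]\,\Phi(t,x)$, where
\[
\Phi(t,x)=e^{C_0+C_4}g^4\left(\mathcal L_4\!\left[\frac{\Delta_1^{5/2}\,e^{V}}{\Delta_0^{5}\,\Delta_2^{1/2}}\right]+\frac{WW'}{D^3}\right)
\]
and
\begin{gather*}
g=1+C_3,\qquad b=1-C_2,\qquad \gamma=C_{21}/g,\qquad D=b^2-C_{22},\\
\alpha=1-2C_3/g,\qquad \alpha'=C_{211}-2C_{31}\gamma,\qquad \beta=C_{11}+C_{111}N/g,\qquad \beta'=C_2+\gamma N,\\
\Delta_j=(b+j\gamma N)\big(b-(j+1)\gamma N\big)-C_{22},\\
\begin{aligned}
V={}&\Big(C_1+\frac{C_{31}}g\Big)N+\frac{C_{11}N^2}2+\frac{C_{111}N^3}{6g}\\
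&+\frac{N^2}{2\Delta_2}\Big(\alpha\alpha'(b-3\gamma N)+\beta\beta'(b+2\gamma N)+C_{22}\alpha\beta+\alpha'\beta'\Big),\\
W={}&1-\frac{4C_3}g+\frac3D\big(C_{22}\alpha^2+2b\alpha C_2+C_2^2\big),\\
W'={}&C_{1111}-\frac{4C_{31}C_{111}}g+\frac3D\big(\alpha'^2+2b\alpha'C_{11}+C_{22}C_{11}^2\big).
\end{aligned}
\end{gather*}
\end{theorem}

\begin{remark}
Each $\Delta_j$ equals $D$ at $N=0$. Hence $\Phi$ is $e^{C_0+C_4}$ times a rational function of $t$ and $x$.
\end{remark}

\begin{example}[I.i.d.\ entries]\label{iid}
If the entries are i.i.d.\ with cumulants $\kappa_j$, we may take $c_\lambda=\prod_a\kappa_{\lambda_a}$ for $|\lambda|=k$ and $c_\lambda=0$ otherwise. With $s=\mu_2^2t$ we get $\Delta_j=D=1-s$ and
\[
V=m_1\mu_3tN+\frac{m_1^2\mu_2tN^2}{2D},\qquad W=\frac{1+2s}D,\qquad W'=m_1^4tW.
\]
Then $\Phi$ is the right side of \eqref{Beck4}.
\end{example}

\begin{example}[Characteristic polynomials and digraphs]
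Suppose that, formally,
\[
\log\E\exp\sum_j s_jX_{ij}=\psi_0(s_i)+\sum_{l\ge1}\psi_l(s_i)\sum_j\frac{s_j^l}{l!}.
\]
The exponential formula then gives $c_\lambda=\partial_s^{4-|\lambda|}\big(e^{\psi_0(s)}\prod_a\psi_{\lambda_a}(s)\big)\big|_{s=0}$. Let $\psi(s)=\sum\kappa_ls^l/l!$ be the cumulant series of an arbitrary law with finite fourth moment. Theorem \ref{T1} applies to the following matrices built from it.
\begin{center}
\begin{tabular}{|l|c|c|}\hline
matrix & $\psi_0$ & $\psi_l$, $l\ge1$\\\hline
i.i.d.\ entries plus $zI$ & $zs$ & $\kappa_l$\\
i.i.d.\ entries off the diagonal, zero diagonal & $-\psi$ & $\kappa_l$\\
Laplacian of i.i.d.\ arc weights on $\{0,\dots,n\}$, row and column $0$ deleted & $(n+1)\psi$ & $(-1)^l\psi^{(l)}$\\\hline
\end{tabular}
\end{center}
For Bernoulli weights, the last line gives the fourth moment of the number of spanning arborescences with a given root in a random digraph. For mean zero and variance one, the first line gives
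\[
\Phi(t,x)=\frac{e^{\kappa_4t+z^4x}(1+\kappa_3zx)^4}{\big((1-z^2x)^2-t\big)^3}.
\]
\end{example}

The same computation yields an extension of Beck's second theorem \cite[Theorem 2]{Beck}.

\begin{theorem}\label{T2}
Let $A$ be a $p\times n$ matrix with i.i.d.\ exchangeable rows, finite fourth moments and row coefficients $c_\lambda$, $|\lambda|=4$. With $r=n-p\ge0$ and $D=1-C_{22}$,
\begin{align*}
f_4(n,p)=\frac{n!\,p!}{r!}[t^p]\frac{e^{C_4}}{D^{r+3}}\bigg((1+C_{31})^4&+\frac{2(r+3)C_{211}(1+C_{31})^2+(r+1+2C_{22})C_{1111}}{D}\\
&+\frac{(r+3)(r+2+2C_{22})C_{211}^2}{D^2}\bigg).
\end{align*}
\end{theorem}

For the sixth moment, write $q^{[j]}=q(q+2)\cdots(q+2j-2)$, with $q^{[0]}=1$. Given $a=(a_0,a_1,a_2,a_3)$, define the polynomials $\mathcal A^a_0=1$ and
\[
\mathcal A^a_q(z)=\sum_{j=0}^3\frac{z^j}{q^{[j]}}\,[\tau^j]\Big(a_0+a_1\tau+a_2\frac{\tau^2}2+a_3\frac{\tau^3}6\Big)^q,\qquad q\ge1.
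\]
The letters $g,\gamma,\beta,\beta',V$ are redefined in the next theorem.

\begin{theorem}\label{T3}
Let $A$ be a $p\times n$ matrix with i.i.d.\ exchangeable rows, finite sixth moments and row coefficients $c_\lambda$, $|\lambda|=6$. With $r=n-p\ge0$,
\[
f_6(n,p)=\frac{n!\,p!}{r!}[t^p]\,e^{C_6}g^{10}\sum_{q=0}^p\frac{(q+r+2)!\,(q+r+4)!}{q!\,(r+2)!\,(r+4)!}\,\mathcal L_6\!\left[\frac{b_2^{7+q+r}\,e^V S_q}{b_1^{21+4q+4r}\,b_3}\right],
\]
where
\begin{align*}
S_q&=\mathcal A^a_{q+r}(\partial_\sigma)\,\mathcal A^{a'}_q(\partial_{\sigma'})\,e^{\delta\partial_\sigma\partial_{\sigma'}}\Psi_q\qquad\text{evaluated at }\ \sigma=\frac{\beta'}{b_3}+\delta\bar\omega,\quad \sigma'=\frac\beta{b_3},\\
\Psi_q&=(1-2\xi\sigma\omega)^{-r/2}\sum_{j=0}^3\frac{q^{[j]}(r+1)^{[3-j]}}{j!\,(r+1)^{[3]}}\,\sigma'^j\Big(\bar\omega+\frac{\xi\sigma N^2}2\Big)^j
\end{align*}
and
\begin{gather*}
g=1+C_{33},\qquad\gamma=\frac{C_{321}}g,\qquad b_j=1-C_{42}-j\gamma N,\qquad \xi=\frac{b_2^2}{b_1},\qquad\delta=\frac{2\gamma^2}{b_2^2b_3},\\
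\beta=C_{411}+\frac{C_{3111}N}g,\qquad\beta'=C_{42}+\gamma N,\\
V=C_{51}N+\frac{C_{411}N^2}2+\frac{C_{3111}N^3}{6g}+\frac\beta{b_3}\Big(\frac{\beta'N^2}2+\bar\omega\Big),\\
a=(1,1,1,1)-\frac{C_{33}}g(0,2,4,10),\\
a'=(C_{222},C_{2211},C_{21111},C_{111111})-\frac1g\big(0,\,2C_{321}^2,\,4C_{321}C_{3111},\,10C_{3111}^2\big).
\end{gather*}
\end{theorem}

\begin{remark}
Since $\Psi_q$ is at most cubic in $\sigma'$, the number of differentiations is bounded independently of $n$ and $p$. The coefficients of Example \ref{iid} give $f_6(n,p)$ for all i.i.d.\ entries with finite sixth moment. For $r=0$ this is the quantity found in \cite[Theorem 1]{BLP26}, obtained here in a different form and without a computer. As a check, we compared the two formulae through order $m_1^2$, and they agree.
\end{remark}

\begin{example}
Suppose that $c_\lambda=0$ whenever $\lambda$ has a part equal to $1$, as for centered i.i.d.\ entries. Then
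\[
f_6(n,p)=\frac{n!\,p!}{r!}[t^p]\frac{e^{C_6}(1+C_{33})^{10}}{(1-C_{42})^{15+3r}}\sum_{q\ge0}\frac{(q+r+2)!\,(q+r+4)!}{q!\,(r+2)!\,(r+4)!}\frac{C_{222}^q}{(1-C_{42})^{3q}}.
\]
For centered i.i.d.\ entries and $r=0$, this is the formula of \cite{BLP23}.
\end{example}

Our proofs write determinants with anticommuting variables and decouple the rows by auxiliary Gaussian variables. This device is standard for characteristic polynomials of matrices with independent entries, see Shcherbina \cite{Shch} and Afanasiev \cite{Afan}. Splitting moments into weighted blocks parallels the paired/blocked tables of \cite{BLP26}. What we add is the use of \eqref{rowc} for dependent entries and the exact evaluation of the resulting averages.

\section{Proof of Theorem \ref{T1}}
The first four subsections apply to every even $k$ and will be used again later.

\subsection{Row coefficients}
\begin{lemma}\label{exist}
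Assume finite $k$-th moments. An invariant matrix has row coefficients of order $k$. A matrix with i.i.d.\ exchangeable rows has row coefficients with $c_\lambda=0$ for $|\lambda|<k$.
\end{lemma}
\begin{proof}
Adding the block $\{0\}\cup([k]\setminus T)$ identifies the pairs $(T,\pi)$ with the partitions of $\{0,\dots,k\}$. Put $j_0=i$. By invariance, the left side of \eqref{rowc} depends only on the partition $\rho$ into level sets of $a\mapsto j_a$. Call it $m(\rho)$, and put $m(\rho)=0$ if $\rho$ has more than $n$ blocks. Then \eqref{rowc} follows from $m(\rho)=\sum_{\pi\le\rho}c_\pi$, where $\le$ is refinement. This system is solved by
\[
c_\pi=\sum_{\rho\le\pi}\mu(\rho,\pi)\,m(\rho),
\]
with $\mu$ the M\"obius function of the partition lattice. Both $m$ and $\mu$ are invariant under permutations of $[k]$, so $c_\pi$ depends only on the type. For exchangeable rows, use partitions of $[k]$ instead.
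\end{proof}

\subsection{Block variables}
\begin{definition}[$w_B,\bw_B,\av{\cdot}$]
For each nonempty $B\subseteq[k]$, take two variables $w_B,\bw_B$ with the parity of $|B|$. Odd variables anticommute with each other, and even ones commute with everything. The \emph{average} is the linear functional with
\[
\Big\langle\prod_B(\bw_Bw_B)^{e_B}\Big\rangle=\prod_Be_B!\qquad(e_B\le1\text{ for odd }|B|)
\]
that vanishes on monomials in which some $w_B$ and $\bw_B$ have different exponents. As $\bw_Bw_B$ is even, we may average over the sets $B$ one at a time, in any order, also in the presence of other variables.
\end{definition}

Give $w_B$ the \emph{weight} $|B|$ and $\bw_B$ the weight $-|B|$. Only monomials of weight zero contribute to the full average. If $F$ is a polynomial in the barred variables, and each $\Theta_B$ has the parity of $|B|$ and is free of the averaged variables, then
\begin{equation}\label{subst}
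\Big\langle F\big((\bw_B)_B\big)\exp\sum_Bw_B\Theta_B\Big\rangle=F\big((\Theta_B)_B\big).
\end{equation}
This is immediate for a single $B$, and follows in general by iteration.

\begin{definition}[$w_\pi,Q_T,R_T$]
For disjoint sets $B_1,\dots,B_l$, list each one increasingly and concatenate the lists. Let $\epsilon(B_1,\dots,B_l)$ be the sign of the permutation that sorts the result. For $\pi=\{B_1,\dots,B_l\}$, put
\[
w_\pi=\epsilon(B_1,\dots,B_l)\,w_{B_1}\cdots w_{B_l},
\]
which does not depend on the order of the blocks. A bar over a polynomial in unbarred variables bars each variable and reverses each product. Put
\[
Q_T=\sum_{\pi\in\Pi(T)}w_\pi,\qquad R_T=\sum_{\pi\in\Pi(T)}c_\pi\bw_\pi,\qquad Q=Q_{[k]},\qquad R=R_{[k]}.
\]
\end{definition}
Thus $Q_\emptyset=1$ and $R_\emptyset=c_0$. If $\pi,\rho$ partition disjoint sets $T,T'$, then $w_{\pi\cup\rho}=\epsilon(T,T')w_\pi w_\rho$.

We arrange the variables with $|B|=2$ into antisymmetric matrices $w,\bw$, where $w_{ab}=w_{\{a,b\}}$ for $a<b$. For antisymmetric arrays, a dot product is a sum over increasing indices, such as $\bw\cdot w=\sum_{a<b}\bw_{ab}w_{ab}$. Transposes of operators on antisymmetric matrices refer to this product. We write $\av{\cdot}_2$ for the average over $w,\bw$ alone.

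\begin{lemma}[Gaussian integrals]\label{gauss}
Let $F,F_1,F_2$ be polynomials.
\begin{enumerate}
\item[(a)] $\av{F}_2=e^{\partial_w\cdot\partial_{\bw}}F\big|_{w=\bw=0}$, and $\av{e^{\bw\cdot z}F_1(\bw)F_2(w)}_2=\av{F_1(\bw)F_2(w+z)}_2=F_1(\partial_z)F_2(z)$.
\item[(b)] Let $S$ be the sum of $\ell\cdot w+\bw\cdot\ell'$ and a quadratic form in $(w,\bw)$. Let $\mathcal H$ be the matrix, and $(w_*,\bw_*)$ the solution, of the linear system $w-\partial_{\bw}S=0$, $\bw-\partial_wS=0$. Then
\[
\av{e^S}_2=|\mathcal H|^{-1/2}\exp\tfrac12(\ell\cdot w_*+\bw_*\cdot\ell').
\]
\item[(c)] $\displaystyle\av{e^{\bw\cdot(I-M)w+\ell\cdot w+\bw\cdot\ell'}F}_2=\frac{e^{\ell\cdot M^{-1}\ell'}}{|M|}\Big(e^{\partial_w\cdot M^{-1}\partial_{\bw}}F\Big)\Big|_{w=M^{-1}\ell',\ \bw=M^{-T}\ell}$.
\end{enumerate}
Parts (b) and (c) are identities of power series in the coefficients of the exponent.
\end{lemma}
\begin{proof}
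The functional $\av\cdot_2$ is the expectation for independent standard complex Gaussians $w_{ab}$ with conjugates $\bw_{ab}$. Part (a) is checked on monomials. For small complex coefficients, (b) and (c) are the usual Gaussian integrals, obtained by completing the square and applying Wick's formula. Hence the Taylor series of the two sides agree.
\end{proof}

We shall substitute even elements for these coefficients. In each application, either all terms of the exponent containing $\bw$, or all terms containing $w$, lie in the ideal generated by the formal variables $t,x,y$ (the last is introduced in Section 3). Each coefficient of the average is then a finite sum, so the substitution is legitimate.

\subsection{Moments as averages}
\begin{proposition}\label{dual}
If an $n\times n$ matrix $A$ has independent rows satisfying \eqref{rowc}, then
\[
\E|A|^k=\Big\langle\Big(\sum_{T\subseteq[k]}R_TQ_T\Big)^n\Big\rangle.
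\]
\end{proposition}
\begin{proof}
Take further odd variables $\theta_{aj},\bar\theta_{aj}$ with $a\in[k]$, $j\in[n]$. Let $\bar\theta_{Bj}$ be the product of the $\bar\theta_{aj}$, $a\in B$, in increasing order, and $\theta_{Bj}$ the product of the $\theta_{aj}$ in decreasing order. For $\pi\in\Pi(T)$, nesting the even factors gives
\[
\prod_{a\in B}\bar\theta_{ai}\theta_{aj}=\bar\theta_{Bi}\theta_{Bj},\qquad
\prod_{B\in\pi}\bar\theta_{Bi}\bw_B=\bar\theta_{Ti}\bw_\pi,\qquad
\prod_{B\in\pi}w_B\theta_{Bj}=w_\pi\theta_{Tj}.
\]
Put $\Theta_B=\sum_j\theta_{Bj}$. The last identity implies
\begin{equation}\label{expQ}
\exp\sum_Bw_B\Theta_B=\prod_{j=1}^n\sum_TQ_T\theta_{Tj}.
\end{equation}
By the Leibniz formula, $|A|^k$ is the coefficient of $\prod_{i,a}\bar\theta_{ai}\theta_{ai}$ in $\prod_{i,a}\sum_jX_{ij}\bar\theta_{ai}\theta_{aj}$. The rows are independent, and by \eqref{rowc} the $i$-th row contributes
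\begin{equation}\label{onerow}
\E\prod_a\sum_jX_{ij}\bar\theta_{ai}\theta_{aj}=\sum_T\Big(\prod_{a\notin T}\bar\theta_{ai}\theta_{ai}\Big)\bar\theta_{Ti}\,R_T\big|_{\bw_B=\Theta_B}.
\end{equation}
By \eqref{subst} and \eqref{expQ}, the product of these contributions is
\[
\Big\langle\prod_{i=1}^n\ \sum_{T,T'}\Big(\prod_{a\notin T}\bar\theta_{ai}\theta_{ai}\Big)\bar\theta_{Ti}\,R_TQ_{T'}\,\theta_{T'i}\Big\rangle.
\]
The variables with index $i$ now occur only in the $i$-th factor. Its top coefficient comes from $T'=T$ and equals $\sum_TR_TQ_T$.
\end{proof}

\begin{corollary}\label{corPhi}
We have $\E|A|^k=n!\sum_jj!\,[t^jx^{n-j}]\Phi$, where $\Phi=\av{\exp(Q+tR+xZ)}$ and $Z=\sum_{T\ne[k]}R_TQ_T$.
\end{corollary}
\begin{proof}
The weights of $Q,R,Z$ are $k,-k,0$. Hence $[t^jx^l]\Phi=\av{(RQ)^jZ^l}/(j!^2\,l!)$. Now expand $(RQ+Z)^n$.
\end{proof}

\subsection{Singletons and pairs}
\begin{definition}
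Write $\eta_a=w_{\{a\}}$, and let $\eta_J$ be the increasing product over $a\in J$. Define
\begin{gather*}
N=\sum_a\bar\eta_a\eta_a,\qquad h_{ab}=\eta_a\eta_b,\qquad Y_{ab}=\bar\eta_b\eta_a,\\
u_{abc}=\eta_aw_{bc}+\eta_bw_{ca}+\eta_cw_{ab},\qquad v_{abc}=\eta_a\eta_b\eta_c,\qquad\zeta=u+v.
\end{gather*}
Let $\Omega$ be the antisymmetric matrix with $\Omega_{12}=\Omega_{34}=\dots=1$ and no other nonzero entries above the diagonal. Put $\omega=\Omega\cdot h$ and $\bar\omega=\Omega\cdot\bh$. Let $K$ be the operator $Kw=Yw+wY^T$. Finally, with $\Pf_J$ the Pfaffian of the principal submatrix on $J$, put
\[
P_j=\sum_{|J|=2j}\epsilon(J,J^c)\,\eta_J\Pf_{J^c}(w).
\]
\end{definition}
Thus $Q_B=w_B+h_B$ for $|B|=2$, and $Q_B=w_B+\zeta_B$ for $|B|=3$. Also, $P_j$ is the sum of $w_\pi$ over the partitions of $[k]$ with $2j$ singletons and all other blocks of size two. The entries of $Y$ and $K$ are even, so ordinary linear algebra applies to them.

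\begin{lemma}\label{Klem}
\begin{enumerate}
\item[(a)] $Y\eta=-N\eta$, $\ Y^2=-NY$, $\ Kh=-2Nh$, $\ K^T\bh=-2N\bh$ and $\bh\cdot h=N^2/2$.
\item[(b)] If $\phi$ is a polynomial with even coefficients and $\phi\equiv1$ modulo $(t,x)$, then
\[
|\phi(Y)|=\frac{\phi(0)^{k+1}}{\phi(-N)},\qquad|\phi(K)|=\frac{\phi(0)^{k(k+1)/2}\,\phi(-2N)}{\phi(-N)^{k+1}}.
\]
\item[(c)] $\bar u\cdot u=\bw\cdot(N-K)w$, $\ \bar u\cdot v=N\,\bw\cdot h$, $\ \bar v\cdot u=N\,\bh\cdot w$ and $\bar v\cdot v=N^3/6$.
\item[(d)] $\av{\phi(N,\omega,\bar\omega)}=\mathcal L_k[\phi]$ for every power series $\phi$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $\sum_b\bar\eta_b\eta_a\eta_b=-N\eta_a$, and likewise $Y^T\bar\eta=-N\bar\eta$. The first four identities follow. The last is the expansion of $N^2$.

(b) From $\tr Y=N$ and (a) we get $\tr e^{zY}=k+1-e^{-zN}$. The operator $e^{zK}$ is the exterior square of $e^{zY}$, so
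\[
\tr e^{zK}=\tfrac12\big((\tr e^{zY})^2-\tr e^{2zY}\big)=\tfrac12k(k+1)-(k+1)e^{-zN}+e^{-2zN}.
\]
This gives the traces of all powers of $Y$ and $K$. Now use $|\phi(\cdot)|=\exp\tr\log\phi(\cdot)$.

(c) By antisymmetry,
\[
\bar u\cdot u=\tfrac12\sum_{a,b,c}\bw_{bc}\,\bar\eta_a(\eta_aw_{bc}+\eta_bw_{ca}+\eta_cw_{ab})=N\,\bw\cdot w-\bw\cdot Kw.
\]
Substituting $h$ for $w$ turns $u$ into $3v$, and similarly with bars. The other identities then follow from (a).

(d) It suffices to take $\phi=e^{z_0N+z_1\omega+z_2\bar\omega}$. The average factorizes over the pairs $\{1,2\},\{3,4\},\dots$, and each pair gives $(1+z_0)^2+z_1z_2$.
\end{proof}

\subsection{Blocks of size three and four}
Let $k=4$ and use the notation of Theorem \ref{T1}. Define the symmetric involution $\star$ by $(\star w)_B=\epsilon(B,B^c)w_{B^c}$. Then
\begin{equation}\label{star}
P_0=\tfrac12w\cdot\star w,\qquad P_1=h\cdot\star w,\qquad h\cdot\star h=6P_2,\qquad NP_2=0,
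\end{equation}
and likewise with bars.

\begin{proposition}\label{red4}
Put $M=b-\gamma N+\gamma K$, $\ \ell=\alpha\,{\star h}+\beta\bh$ and $\ell'=\alpha'\,{\star\bh}+\beta'h$. The series of Corollary \ref{corPhi} is $\Phi=e^{C_0+C_4}g^4\av{e^{U+S}}$, where
\begin{align*}
U&=\Big(C_1+\frac{C_{31}}g\Big)N+\frac{C_{11}N^2}2+\frac{C_{111}N^3}{6g}+\Big(1-\frac{4C_3}g\Big)P_2+\Big(C_{1111}-\frac{4C_{31}C_{111}}g\Big)\bar P_2,\\
S&=\bw\cdot(I-M)w+\tfrac12w\cdot\star w+\tfrac12C_{22}\,\bw\cdot\star\bw+\ell\cdot w+\bw\cdot\ell'.
\end{align*}
\end{proposition}
\begin{proof}
The terms $w_{[4]}+C_4\bw_{[4]}$ of $Q+tR+xZ$ contribute the factor $e^{C_4}$. Put $\tz=C_{21}\bar u+C_{111}\bar v$. For $B=[4]\setminus\{a\}$ and $\epsilon=\epsilon(\{a\},B)$, the summand $xR_BQ_B$ and the partition $\{\{a\},B\}$ together give the terms
\[
C_3\bw_Bw_B+(\epsilon\eta_a+\tz_B)w_B+\bw_B(\epsilon C_{31}\bar\eta_a+C_3\zeta_B)+\tz_B\zeta_B.
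\]
The variables $w_B,\bw_B$ occur nowhere else. For odd $\chi,\chi'$, the average of $\exp(C_3\bw_Bw_B+\chi w_B+\bw_B\chi')$ over these two variables is $g-\chi\chi'=ge^{-\chi\chi'/g}$. So $B$ contributes
\[
g\exp\frac{\tz_B\zeta_B+C_{31}\bar\eta_a\eta_a-C_3\,\epsilon\eta_a\zeta_B-C_{31}\,\epsilon\tz_B\bar\eta_a}g.
\]
Counting partitions with one distinguished singleton, we find
\[
\sum_a\epsilon\eta_a\zeta_B=2P_1+4P_2,\qquad\sum_a\epsilon\tz_B\bar\eta_a=2C_{21}\bar P_1+4C_{111}\bar P_2.
\]
The terms of $Q+tR+xZ$ not used so far are
\[
P_0+P_1+P_2+C_{22}\bar P_0+C_{211}\bar P_1+C_{1111}\bar P_2+C_0+C_1N+(C_2\bw+C_{11}\bh)\cdot(w+h).
\]
By Lemma \ref{Klem}(c),
\begin{equation}\label{collect}
(C_2\bw+C_{11}\bh)\cdot(w+h)+\frac{\tz\cdot\zeta}g=\bw\cdot(I-M)w+\beta\,\bh\cdot w+\beta'\,\bw\cdot h+\frac{C_{11}N^2}2+\frac{C_{111}N^3}{6g}.
\end{equation}
Adding the exponents and using \eqref{star} gives the claim.
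\end{proof}

\subsection{Conclusion}
Differentiating $\Pf(GwG^T)=|G|\Pf(w)$ at $G=I$ in the direction $Y$ gives $K^T{\star}+{\star}K=N{\star}$. Therefore
\[
M':={\star}M^T{\star}=b-\gamma K,\qquad K({\star\bh})=3N\,{\star\bh}.
\]
In the unknowns $w$ and $w'=\star\bw$, the linear system of Lemma \ref{gauss}(b) reads
\[
Mw-C_{22}w'=\ell',\qquad -w+M'w'=\star\ell.
\]
Its four blocks commute. With $\Delta=MM'-C_{22}$, its determinant is $|\Delta|$ and its solution is
\[
w_*=\Delta^{-1}(M'\ell'+C_{22}\,{\star\ell}),\qquad w'_*=\Delta^{-1}(\ell'+M\,{\star\ell}).
\]
As a polynomial in $K$, $\Delta$ takes the value $\Delta_j$ at $-jN$ and the value $\Delta_2$ at $3N$. By Lemma \ref{Klem}(b), $|\Delta|=\Delta_0^{10}\Delta_1^{-5}\Delta_2$. The vectors $\ell'$ and $\star\ell$ are combinations of $h$ and $\star\bh$, and $\Delta$ acts on both as the scalar $\Delta_2$. Since ${\star}M{\star}=M'^T$, we obtain
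\begin{equation}\label{pair4}
\av{e^S}_2=\frac{\Delta_1^{5/2}}{\Delta_0^5\Delta_2^{1/2}}\exp\frac{\ell\cdot M'\ell'+\frac12C_{22}\,\ell\cdot\star\ell+\frac12\ell'\cdot\star\ell'}{\Delta_2}.
\end{equation}
By \eqref{star} and Lemma \ref{Klem}(a),
\begin{align*}
\ell\cdot M'\ell'&=\tfrac12N^2\big(\alpha\alpha'(b-3\gamma N)+\beta\beta'(b+2\gamma N)\big)+6b\alpha C_2P_2+6b\alpha'C_{11}\bar P_2,\\
\tfrac12\ell\cdot\star\ell&=\tfrac12N^2\alpha\beta+3\alpha^2P_2+3C_{11}^2\bar P_2,\\
\tfrac12\ell'\cdot\star\ell'&=\tfrac12N^2\alpha'\beta'+3C_2^2P_2+3\alpha'^2\bar P_2.
\end{align*}
In any factor multiplying $P_2$ or $\bar P_2$ we may put $N=0$. So $U$ and the exponent in \eqref{pair4} add up to $V+WP_2+W'\bar P_2$, and
\[
\Phi=e^{C_0+C_4}g^4\av{\Delta_0^{-5}\Delta_1^{5/2}\Delta_2^{-1/2}\,e^V(1+WP_2)(1+W'\bar P_2)}.
\]
Only the terms $1$ and $WW'P_2\bar P_2$ of the last product have weight zero. Lemma \ref{Klem}(d) evaluates the first. The second gives $WW'/D^3$, because $\av{\bar P_2P_2}=1$. This proves Theorem \ref{T1}.\qed

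\section{Proof of Theorem \ref{T2}}
\subsection{Cauchy--Binet formula}
As in \cite{Beck}, we start from $|AA^T|=\sum_{|J|=p}|A_J|^2$, where $A_J$ consists of the columns indexed by $J$.

\begin{proposition}\label{gram}
Let $k$ be even, and let $A$ be a $p\times n$ matrix with i.i.d.\ exchangeable rows and row coefficients $c_\lambda$, $|\lambda|=k$. With $r=n-p\ge0$,
\[
f_k(n,p)=n!\,p!\,[t^py^{kr/2}]\,\mathcal G_k,\qquad\text{where}\quad\mathcal G_k=\av{\exp(Q+tR+y\,\bw\cdot\Omega)}.
\]
\end{proposition}
\begin{proof}
Keep the notation from the proof of Proposition \ref{dual} and put $\varphi_{ai}=\sum_jX_{ij}\theta_{aj}$. The coefficient of $\prod_{j\in J}\theta_{2j}\theta_{1j}$ in $\prod_i\varphi_{2i}\varphi_{1i}$ is $|A_J|^2$. So $|AA^T|$ is the coefficient of $\prod_{j=1}^n\theta_{2j}\theta_{1j}$ in $e^{\Theta_{\{1,2\}}}\prod_i\varphi_{2i}\varphi_{1i}$. Repeating this for $\{3,4\},\dots$, we see that $|AA^T|^{k/2}$ is the coefficient of $\prod_j\theta_{[k]j}$ in
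\[
\exp\Big(\sum_{|B|=2}\Omega_B\Theta_B\Big)\prod_{i=1}^p\varphi_{ki}\cdots\varphi_{1i}.
\]
By \eqref{onerow}, in which only $T=[k]$ is present, $\E\,\varphi_{ki}\cdots\varphi_{1i}=R|_{\bw_B=\Theta_B}$. Then \eqref{subst}, \eqref{expQ} and Lemma \ref{gauss}(a) give
\[
f_k(n,p)=\av{R^p\,Q^n\big|_{w\to w+\Omega}}=\av{e^{\bw\cdot\Omega}R^pQ^n}.
\]
By weight, only the power $kr/2$ of $\bw\cdot\Omega$ contributes here. For the same reason, only the power $n$ of $Q$ contributes to $[t^py^{kr/2}]\mathcal G_k$.
\end{proof}

\subsection{Conclusion}
Apply the proof of Proposition \ref{red4} with $x=0$ and the extra term $y\,\bw\cdot\Omega$. Now $M=M'=I$, $\Delta=D$, $\ell=\star h$ and $\ell'=C_{211}\,{\star\bh}+y\Omega$. Formula \eqref{pair4} still holds, since $\Delta$ is a scalar. Using $\star\Omega=\Omega$, $\Omega\cdot\Omega=2$, $P_2=\omega^2/2$ and Lemma \ref{Klem}(d), we get
\[
\mathcal G_4=\frac{e^{C_4+y^2/D}}{D^3}\,\mathcal L_4\Big[\exp\Big(C_{31}N+\frac{dN^2}2+\frac{y\omega}D+yd\,\bar\omega+\frac{W\omega^2}2+\frac{W'\bar\omega^2}2\Big)\Big],
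\]
where $d=C_{211}/D$, $W=(1+2C_{22})/D$ and $W'=C_{1111}+3Dd^2$. With $z=1+C_{31}$, the value of $\mathcal L_4[\cdots]$ is
\[
z^4+6z^2d+3d^2+\frac{2y^2d}D(z^2+d)+\Big(W+\frac{y^2}{D^2}\Big)(W'+y^2d^2).
\]
Therefore
\[
[y^{2r}]\mathcal G_4=\frac{e^{C_4}}{r!\,D^{r+3}}\Big(z^4+6z^2d+3d^2+2rd(z^2+d)+\Big(W+\frac rD\Big)W'+rDWd^2+r(r-1)d^2\Big).
\]
Inserting $W$ and $W'$ gives Theorem \ref{T2}.\qed

\section{Proof of Theorem \ref{T3}}
In this section $k=6$, the notation is that of Theorem \ref{T3}, and
\[
M=b_1+\gamma K,\qquad F=\sum_{j=0}^3a_jP_j,\qquad F'=\sum_{j=0}^3a'_j\bar P_j,\qquad V_0=C_{51}N+\frac{C_{411}N^2}2+\frac{C_{3111}N^3}{6g}.
\]

\subsection{Blocks of size at least three}
\begin{proposition}\label{red6}
\[
\mathcal G_6=e^{C_6}g^{10}\av{\exp\big(V_0+\bw\cdot(I-M)w+\beta\,\bh\cdot w+\bw\cdot(\beta'h+y\Omega)+F+F'\big)}.
\]
\end{proposition}
\begin{proof}
For $|B|\ge4$, the variable $w_B$ enters $Q$ only through $\epsilon(B,B^c)w_BQ_{B^c}$. By \eqref{subst}, averaging over it replaces $\bw_B$ by $\epsilon(B,B^c)Q_{B^c}$ in $tR$. These blocks thus leave in the exponent
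\[
C_6+C_{51}N+(C_{42}\bw+C_{411}\bh)\cdot(w+h).
\]
The triples form ten complementary pairs $\{B,B'\}$. Put $\epsilon=\epsilon(B,B')$ and $\tz=C_{321}\bar u+C_{3111}\bar v$. The terms of $Q$ and $tR$ that involve a given pair are
\[
\epsilon(w_Bw_{B'}+w_B\zeta_{B'}+\zeta_Bw_{B'})\qquad\text{and}\qquad\epsilon(C_{33}\bw_{B'}\bw_B+\tz_{B'}\bw_B+\bw_{B'}\tz_B).
\]
Their exponentials are
\begin{gather*}
1+\epsilon w_B\zeta_{B'}+\epsilon\zeta_Bw_{B'}+\epsilon w_Bw_{B'}(1-\epsilon\zeta_B\zeta_{B'}),\\
1+\epsilon\tz_{B'}\bw_B+\epsilon\bw_{B'}\tz_B+\epsilon\bw_{B'}\bw_B(C_{33}-\epsilon\tz_{B'}\tz_B).
\end{gather*}
The average of their product over $B$ and $B'$ is
\begin{multline*}
1+\tz_B\zeta_B+\tz_{B'}\zeta_{B'}+(C_{33}-\epsilon\tz_{B'}\tz_B)(1-\epsilon\zeta_B\zeta_{B'})\\
=g\exp\frac{\tz_B\zeta_B+\tz_{B'}\zeta_{B'}-C_{33}\,\epsilon\zeta_B\zeta_{B'}-\epsilon\tz_{B'}\tz_B}g.
\end{multline*}
To check the equality, expand the exponential, which terminates at second order. Consider a partition of $[6]$ into pairs and $2$, $4$ or $6$ singletons. Its blocks can be grouped into two triples in $2$, $4$ or $10$ ways, respectively. Summing over the ten pairs therefore gives
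\[
\sum\epsilon\zeta_B\zeta_{B'}=2P_1+4P_2+10P_3,\qquad
\sum\epsilon\tz_{B'}\tz_B=2C_{321}^2\bar P_1+4C_{321}C_{3111}\bar P_2+10C_{3111}^2\bar P_3.
\]
Together with the terms of $Q+tR$ whose blocks have size at most two, these produce $F+F'$. Finally, apply \eqref{collect} with $C_{42},C_{411},C_{321},C_{3111}$ in place of $C_2,C_{11},C_{21},C_{111}$.
\end{proof}

\subsection{Pfaffians}
We use the antisymmetric Cayley identity \cite[Theorem 2.3]{CSS}. Let $\partial$ be the antisymmetric matrix with entries $\partial/\partial w_{ab}$ for $a<b$. If $|J|=2j$ and $q\ge1$, then
\begin{equation}\label{cayley}
\Pf_J(\partial)\,\Pf(w)^q=q^{[j]}\,\epsilon(J,J^c)\,\Pf(w)^{q-1}\Pf_{J^c}(w).
\end{equation}
We also need the following identity and its barred version, which restate the definition of the Pfaffian:
\begin{equation}\label{hz}
\frac{(h\cdot z)^j}{j!}=\sum_{|J|=2j}\eta_J\Pf_J(z).
\end{equation}

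\begin{lemma}\label{powers}
Put $\tau=P_1/\Pf(w)$. For every $q\ge0$,
\[
\Pf(w+\sigma h)^q=\Pf(w)^{q-1}\sum_{j=0}^3q^{[j]}\sigma^jP_j=\Pf(w)^q(1-2\sigma\tau)^{-q/2},\qquad
F^q=\mathcal A_q^a(h\cdot\partial_w)\Pf(w)^q.
\]
The barred versions hold too, with $F'$ and $a'$ in place of $F$ and $a$.
\end{lemma}
\begin{proof}
The case $q=0$ is trivial. Let $\tau_j=j!P_j/\Pf(w)$. By \eqref{cayley} and \eqref{hz},
\[
(h\cdot\partial_w)^j\Pf(w)^q=q^{[j]}\Pf(w)^q\,\tau_j\qquad(q\ge1,\ j\le3).
\]
For $j\le2$, one more differentiation gives $(q+2j)\tau_{j+1}=q\tau\tau_j+(h\cdot\partial_w)\tau_j$. This holds for all $q\ge1$, so comparing the coefficients of $q$ shows that $\tau_j=\tau^j$. Also $\tau^4=0$ and $(h\cdot\partial_w)^4=0$, since there are only six variables $\eta_a$. The first claim is now Taylor's formula. For the second, write $F^q=\Pf(w)^q(\sum_ja_j\tau^j/j!)^q$ and replace each $\Pf(w)^q\tau^j$ by $(h\cdot\partial_w)^j\Pf(w)^q/q^{[j]}$.
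\end{proof}

\begin{lemma}\label{core}
Let $q,r\ge0$ and $\nu_q=\prod_{i=r+1}^{r+q}i^{[3]}$. For an antisymmetric matrix $z$ with even entries free of $w,\bw$,
\[
\av{\Pf(\bw+\sigma'\bh)^q\,\Pf(w+z)^{q+r}}_2=\nu_q\Pf(z)^r\sum_{j=0}^3\frac{q^{[j]}(r+1)^{[3-j]}}{j!\,(r+1)^{[3]}}(\sigma'\,\bh\cdot z)^j.
\]
For $z=\Omega+\xi\sigma h$, the right side is $\nu_q\Psi_q$.
\end{lemma}
\begin{proof}
We may take the entries of $z$ to be indeterminates, and the case $q=0$ is trivial. For $q\ge1$, Lemmas \ref{gauss}(a) and \ref{powers} turn the left side into
\[
\sum_jq^{[j]}\sigma'^j\,\bar P_j\big|_{\bw=\partial_z}\,\Pf(\partial_z)^{q-1}\Pf(z)^{q+r}.
\]
Repeated use of \eqref{cayley} gives $\Pf(\partial_z)^{q-1}\Pf(z)^{q+r}=\nu_q\Pf(z)^{r+1}/(r+1)^{[3]}$. As $\epsilon(J,J^c)=\epsilon(J^c,J)$ for even $|J|$, it also gives
\[
\bar P_j\big|_{\bw=\partial_z}\Pf(z)^{r+1}=(r+1)^{[3-j]}\Pf(z)^r\sum_{|J|=2j}\bar\eta_J\Pf_J(z).
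\]
By \eqref{hz}, the last sum is $(\bh\cdot z)^j/j!$. This proves the formula.

At $w=\Omega$ we have $\Pf(w)=1$ and $\tau=\omega$. So for $z=\Omega+\xi\sigma h$, Lemma \ref{powers} gives $\Pf(z)^r=(1-2\xi\sigma\omega)^{-r/2}$, while $\bh\cdot z=\bar\omega+\xi\sigma N^2/2$.
\end{proof}

\subsection{The inverse of $M$}
The next lemma splits $M^{-1}$ into a congruence, which only rescales Pfaffians, and an operator of rank one.

\begin{lemma}\label{inverse}
Put $G=I-\gamma Y/b_2$, $\ \Gamma w=GwG^T/b_1$ and $Hw=(\bh\cdot w)h$. Then
\[
M^{-1}=\Gamma+\delta H,\qquad|M|=\frac{b_1^{21}b_3}{b_2^7},\qquad\Gamma h=\frac h\xi,\qquad\Pf(\Gamma w)=\frac{b_2}{b_1^4}\Pf(w).
\]
\end{lemma}
\begin{proof}
We have $(YwY^T)_{ab}=\sum_{c,d}w_{cd}\,\bar\eta_d\bar\eta_c\,\eta_a\eta_b$, that is, $YwY^T=2Hw$. With Lemma \ref{Klem}(a), this gives
\[
K^2=-NK+4H,\qquad MH=b_3H,\qquad b_1\Gamma=I-\frac\gamma{b_2}K+\frac{2\gamma^2}{b_2^2}H.
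\]
Since $b_1-\gamma N=b_2$, it follows that $M(I-\gamma K/b_2)=b_1-4\gamma^2H/b_2$. Using $b_3-2b_2=-b_1$, we get $M\Gamma=I-2\gamma^2H/b_2^2=I-\delta MH$, which is the first claim. Lemma \ref{Klem}(b) gives the value of $|M|$ and $|G|=b_2/b_1$. The last two claims follow from $G\eta=(b_1/b_2)\eta$ and $\Pf(GwG^T)=|G|\Pf(w)$.
\end{proof}

\subsection{Conclusion}
In Proposition \ref{red6}, the terms $F$, $F'$ and $\bw\cdot\Omega$ have weights $6$, $-6$ and $-2$, and all others have weight zero. So the coefficient of $y^{3r}$ consists exactly of the terms in which the power of $F$ exceeds that of $F'$ by $r$:
\begin{equation}\label{sumq}
[y^{3r}]\mathcal G_6=e^{C_6}g^{10}\sum_{q\ge0}\frac{\av{e^{V_0}E_q}}{q!\,(q+r)!},\qquad
E_q=\av{e^{\bw\cdot(I-M)w+\ell\cdot w+\bw\cdot\ell'}F'^qF^{q+r}}_2,
\end{equation}
where $\ell=\beta\bh$ and $\ell'=\beta'h+\Omega$. Put $\sigma_0=\beta'/b_3+\delta\bar\omega$ and $\sigma'_0=\beta/b_3$. By Lemmas \ref{Klem}(a) and \ref{inverse},
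\[
M^{-1}\ell'=\Gamma\Omega+\sigma_0h,\qquad M^{-T}\ell=\sigma_0'\bh,\qquad\ell\cdot M^{-1}\ell'=V-V_0.
\]
By Lemmas \ref{gauss}(c), \ref{powers} and \ref{inverse}, $e^{V_0}E_q$ equals $e^V/|M|$ times
\[
\mathcal A^a_{q+r}(h\cdot\partial_w)\,\mathcal A^{a'}_q(\bh\cdot\partial_{\bw})\,e^{\delta(h\cdot\partial_w)(\bh\cdot\partial_{\bw})}\Big\{e^{\partial_w\cdot\Gamma\partial_{\bw}}\Pf(\bw)^q\Pf(w)^{q+r}\Big\},
\]
evaluated at $w=\Gamma\Omega+\sigma_0h$, $\bw=\sigma'_0\bh$. Along $w=\Gamma\Omega+\sigma h$, $\bw=\sigma'\bh$, the operators $h\cdot\partial_w$ and $\bh\cdot\partial_{\bw}$ act as $\partial_\sigma$ and $\partial_{\sigma'}$. At these points, Lemmas \ref{gauss}(a), \ref{inverse} and \ref{core} show that the expression in braces equals
\[
\av{\Pf(\bw+\sigma'\bh)^q\,\Pf\big(\Gamma(w+\Omega+\xi\sigma h)\big)^{q+r}}_2=\Big(\frac{b_2}{b_1^4}\Big)^{q+r}\nu_q\Psi_q.
\]
Consequently,
\[
e^{V_0}E_q=\nu_q\,\frac{b_2^{7+q+r}\,e^VS_q}{b_1^{21+4q+4r}\,b_3},\qquad\text{where}\quad\frac{\nu_q}{(q+r)!}=\frac{(q+r+2)!\,(q+r+4)!}{r!\,(r+2)!\,(r+4)!}.
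\]
This depends on the remaining variables $\eta_a,\bar\eta_a$ only through $N,\omega,\bar\omega$, so its average is given by $\mathcal L_6$. Every $a'_j$ is divisible by $t$. Hence $S_q$ is divisible by $t^q$, and only $q\le p$ contributes to the coefficient of $t^p$ in \eqref{sumq}. Proposition \ref{gram} now gives Theorem \ref{T3}.\qed

\section{Final remarks}
Proposition \ref{dual} also represents the sixth moment of a general invariant matrix. In that case the sets $T$ of size four contribute quartic terms in $w,\bw$, and we have not evaluated the average in closed form. Independence of the rows is used throughout, so symmetric random matrices are not covered.

\begin{thebibliography}{99}
\bibitem{Afan} I. Afanasiev, \emph{On the correlation functions of the characteristic polynomials of non-Hermitian random matrices with independent entries}, arXiv:1902.09390 (2019).
\bibitem{Beck} D. Beck, \emph{On the fourth moment of a random determinant}, Random Matrices Theory Appl. (2023), arXiv:2207.09311.
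\bibitem{Thesis} D. Beck, \emph{Random polytopes}, doctoral thesis, Charles University, Prague, 2025.
\bibitem{BLP23} D. Beck, Z. Lv and A. Potechin, \emph{The sixth moment of random determinants}, J. Integer Seq. 26 (2023), arXiv:2206.11356.
\bibitem{BLP25} D. Beck, Z. Lv and A. Potechin, \emph{Analysing the moments of the determinant of a random matrix via analytic combinatorics of permutation tables}, arXiv:2507.03651 (2025).
\bibitem{BLP26} D. Beck, Z. Lv and A. Potechin, \emph{The sixth moment of random determinants for arbitrarily distributed random entries}, arXiv:2607.26857 (2026).
\bibitem{CSS} S. Caracciolo, A. D. Sokal and A. Sportiello, \emph{Algebraic/combinatorial proofs of Cayley-type identities for derivatives of determinants and pfaffians}, Adv. Appl. Math. 50 (2013), arXiv:1105.6270.
\bibitem{Dembo} A. Dembo, \emph{On random determinants}, Quart. Appl. Math. 47 (1989), 185--195.
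\bibitem{Fortet} R. Fortet, \emph{Random determinants}, J. Research Nat. Bur. Standards 47 (1951), 465--470.
\bibitem{Muirhead} R. J. Muirhead, \emph{Aspects of Multivariate Statistical Theory}, Wiley, 1982.
\bibitem{NRR} H. Nyquist, S. O. Rice and J. Riordan, \emph{The distribution of random determinants}, Quart. Appl. Math. 12 (1954), 97--104.
\bibitem{Shch} T. Shcherbina, \emph{On the correlation function of the characteristic polynomials of the Hermitian Wigner ensemble}, arXiv:1006.2536 (2010).
\end{thebibliography}
\end{document}
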